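# Covert Bayesian Quickest Change Detection under Exact Covertness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a terminal can detect a change in a finite-alphabet memoryless channel when it learns only by probing and must hide its probes from an adversary. Lo and Bloch found the optimal average delay to second order under a surrogate constraint that bounds the adversary's relative entropy from above. We remove the surrogate. Let $L=|\ln\alpha|$, where $\alpha$ is the false alarm level. When the relative entropy itself is constrained, we determine the optimal delay up to $O(1)$, and the covert sensing gain grows by a factor $\sqrt2$. When total variation is constrained, we determine the first-order term, which is strictly smaller, and the order of the second-order gain for every channel in the model. This order is $\sqrt{L/\ln L}$ or $\sqrt L$, according to a linear condition on the joint law of the two channel outputs. In the first case we find the exact constant. In the second we give explicit bounds, which coincide when the terminal can infer the adversary's likelihood ratio.

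## I. Introduction

Covertness usually imposes a square-root law: about $\sqrt n$ of $n$ channel uses can be active before an adversary notices. This law was established for communication [2]–[4] and later for active sensing and sequential testing [5], [6].

The closest work to ours is that of Lo and Bloch [1], who introduced covert Bayesian quickest change detection. Alice probes a channel to detect a change, while Eve tests whether probing takes place. They enforce covertness through the expected covertness budget (ECB), an upper bound on Eve's relative entropy, and prove that the optimal average detection delay is

$$\mathrm{ADD}^\star_{\rm ECB}(\alpha,\delta)=\frac Ld-\frac{D}{d^{3/2}}\sqrt{\frac{\delta L}{\chi}}+O(1).\tag{1}$$

Here $d$ is the tail exponent of the prior, $D$ is Alice's information per probe, $\chi$ is Eve's post-change chi-squared divergence, and $\delta$ is the budget. The ECB charges Alice for the square of her probing probability even when that probability depends on data hidden from Eve. Consequently, the converse in (1) does not cover all policies that Eve is unable to detect.

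Exact covertness metrics have been analyzed in other problems. For fixed-length communication, second-order asymptotics are known under relative entropy [7] and total variation [7], [8]. For Markov decision processes, Santi, Chen and Gündüz [9] prove a square-root law under relative entropy without identifying the constant. They also show that a single coin flip between overt and innocent behavior gives a linear gain under total variation. In the covert change detection problem of [10], it is the change that is hidden, rather than the probing.

Our total variation scheme starts from the coin flip of [9]. With probability close to $\delta$, Alice probes openly and is detected. This seems to exhaust the budget. However, on the other branch she can still probe at no cost as long as Eve's likelihood ratio stays below $1/(1-\delta)$. How much she gains depends on how well her own observations let her control that ratio.

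We make three contributions. First, under the constraint that Eve's relative entropy is at most $\delta$, we prove

$$\mathrm{ADD}^\star_{\rm KL}(\alpha,\delta)=\frac Ld-\frac{D}{d^{3/2}}\sqrt{\frac{2\delta L}{\chi}}+O(1).\tag{2}$$

This gives a smaller delay than (1) with the same guarantee against Eve. The converse covers every causal policy that provides this guarantee.

Second, under the constraint that the total variation is at most $\delta\in(0,1)$, we prove

$$\mathrm{ADD}^\star_{\rm TV}(\alpha,\delta)=a_\delta L-\frac{D}{d^{3/2}}\,G,\qquad a_\delta\triangleq\frac{1-\delta}{d}+\frac{\delta}{d+D},\tag{3}$$

where $G=G(\alpha,\delta)$ is $O(\sqrt L)$ and tends to infinity. The coin flip alone is therefore optimal to first order, but not to second order.

Third, we characterize $G$ through two channel parameters $\chi_\perp$ and $\chi_*$, defined in Sec. IV. Let $c_\delta\triangleq-\ln(1-\delta)$, and let $I(\delta)$ be the standard normal density at its $\delta$-quantile. If $\chi_\perp>0$, then

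$$G=(1+o(1))\,(1-\delta)\,c_\delta\sqrt{\frac{L}{\chi_\perp\ln L}}.\tag{4}$$

This includes all channels with conditionally independent outputs, for which $\chi_\perp=\chi$. If $\chi_\perp=0$, then

$$\frac{I(\delta)}{\sqrt{\chi_*}}-o(1)\le\frac G{\sqrt L}\le\min\left\{\frac{I(\delta)}{\sqrt\chi},\ \frac{(1-\delta)\sqrt{2c_\delta}}{\sqrt{\chi_*}}\right\}+o(1).\tag{5}$$

The bounds in (5) coincide when $\chi_*=\chi$. Otherwise they are within a factor that depends only on $\delta$, and we leave the exact constant open. The scheme behind (5) adapts an idea from the work of Mertens and Zamir [11] on the maximal variation of bounded martingales.

Secs. II and III give the notation and the model. Sec. IV develops the tools for bounding Eve's performance, and Sec. V states the optimization problems. Sec. VI proves the converses and Sec. VII the achievability results. Sec. VIII evaluates an example.

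## II. Notation

We write $x^+\triangleq\max\{x,0\}$, $x\wedge y\triangleq\min\{x,y\}$ and $X^t\triangleq(X_1,\dots,X_t)$. Indicators are denoted by $\mathbb I$, relative entropy by $\mathbb D$, and total variation by $\mathrm{TV}(P,Q)\triangleq\sup_B(P(B)-Q(B))$.

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi\triangleq1-\Phi$. The function $I\triangleq\varphi\circ\Phi^{-1}$ is smooth on $(0,1)$, symmetric about $1/2$ and increasing on $(0,1/2]$. It satisfies $I''=-1/I$.

Limits are taken as $\alpha\to0^+$, with the channel, the prior and $\delta$ fixed. The letter $C$ denotes a constant that may change between occurrences and depends neither on $\alpha$ nor on the policy.

Besides the usual martingale inequalities, we use two standard results.

- *Donsker–Varadhan inequality* [14]. For bounded $F$, we have $\mathbb E_PF\le\mathbb D(P\|Q)+\ln\mathbb E_Qe^F$.
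- *Berry–Esseen theorem* [15]. Suppose independent centered variables are bounded by $B$ and have total variance $s^2$. Then the distribution function of their standardized sum differs from $\Phi$ by at most an absolute constant times $B/s$.

## III. System Model

We use the model of [1], taking the output alphabets $\mathcal Y$ and $\mathcal Z$ to be finite. In slot $t$, Alice sends $X_t\in\{0,1\}$, where $1$ is a probe. A memoryless channel $W(y,z|x,\theta_t)$ delivers $Y_t$ to Alice and $Z_t$ to Eve. Its marginals are $P^x_\theta$ on $\mathcal Y$ and $Q^x_\theta$ on $\mathcal Z$.

The state is $\theta_t=\mathbb I\{t>\Gamma\}$. The changepoint has the law $\pi_k=\rho(1-\rho)^{k-1}$, $k\ge1$, with $0<\rho<1$. We set $d\triangleq-\ln(1-\rho)$, so that $\mathbb P(\Gamma>t)=e^{-dt}$. As in [1], we assume

$$P^0_0=P^0_1,\qquad 0<D\triangleq\mathbb D(P^1_1\|P^1_0)<\infty,\qquad Q^1_\theta\ll Q^0_\theta\ \ (\theta=0,1),$$

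and

$$\chi\triangleq\sum_z\frac{(Q^1_1(z)-Q^0_1(z))^2}{Q^0_1(z)}>0.$$

A policy consists of a probing rule $X_t\sim\mathrm{Ber}(\beta_t(X^{t-1},Y^{t-1}))$ and an alarm time $\tau$. Because the feedback is delayed by one slot, $\tau=T+1$, where $T\ge1$ is a stopping time of $\mathcal H_t\triangleq\sigma(X^t,Y^t)$. Alice sends $0$ after slot $T$.

We write $\mathbb P$ for the law induced by the policy, and $\mathbb P^0$ for the law when Alice always sends $0$. Eve observes $\mathbf Z=(Z_t)_{t\ge1}$ and tests $\mathbb P_{\mathbf Z}$ against $\mathbb P^0_{\mathbf Z}$.

Let $\ell\triangleq\ln(P^1_1/P^1_0)$. The number of post-change probes and the information they supply are

$$N_t\triangleq\sum_{s\le t}\mathbb I\{s>\Gamma\}X_s,\qquad V_t\triangleq\sum_{s\le t}\mathbb I\{s>\Gamma\}X_s\,\ell(Y_s).$$

The process $J_t\triangleq V_t-DN_t$ is a martingale with bounded increments for $\mathcal G_t\triangleq\sigma(\Gamma,X^t,Y^t,Z^t)$. It moves only when $N_t$ does, so $\mathbb EJ_\nu^2\le C\,\mathbb EN_\nu$ for every bounded stopping time $\nu$.

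## IV. Covertness Constraint Analysis

We first sharpen the chain-rule bound of [1, Sec. IV] for constant probing probabilities.

**Lemma IV.1 (Cost of Constant-Rate Probing).** If Alice probes with probability $\beta$ in every slot $t\le T$, then

$$\mathbb D(\mathbb P_{\mathbf Z}\|\mathbb P^0_{\mathbf Z})\le C\beta^2+\left(\tfrac12\chi\beta^2+C\beta^3\right)\mathbb E(T-\Gamma)^+.$$

*Proof.* Let $\psi_\theta\triangleq\mathbb D((1-\beta)Q^0_\theta+\beta Q^1_\theta\|Q^0_\theta)$. Taylor's theorem gives $\psi_0\le C\beta^2$ and $\psi_1\le\chi\beta^2/2+C\beta^3$. Given $\mathcal G_{t-1}$, the relative entropy of the law of $Z_t$ with respect to $Q^0_{\theta_t}$ is $\psi_{\theta_t}\mathbb I\{t\le T\}$. Data processing, the chain rule and convexity give, for every $j$,

$$\mathbb D(\mathbb P_{Z^j}\|\mathbb P^0_{Z^j})\le\mathbb D(\mathbb P_{\Gamma Z^j}\|\mathbb P^0_{\Gamma Z^j})\le\mathbb E\sum_{t\le T}\psi_{\theta_t}\le\frac{\psi_0}\rho+\psi_1\mathbb E(T-\Gamma)^+.$$

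The left side converges to $\mathbb D(\mathbb P_{\mathbf Z}\|\mathbb P^0_{\mathbf Z})$ as $j\to\infty$ [14]. ∎

For total variation, the joint law of the outputs matters. Let $(Y,Z)\sim W_0\triangleq W(\cdot,\cdot|0,1)$ be the outputs of an idle post-change slot. Inner products and norms of functions of $Y$ or $Z$ are taken in $L^2(W_0)$, and such functions are set to zero off the supports. Define

$$g\triangleq\frac{Q^1_1}{Q^0_1}-1,\qquad Kf(y)\triangleq\mathbb E[f(Z)|Y=y],\qquad K^*h(z)\triangleq\mathbb E[h(Y)|Z=z].$$

Then $g$ has mean zero and $\|g\|^2=\chi$. The range of $K^*$ is the orthogonal complement of the kernel of $K$, so we may write

$$g=K^*h+g_\perp,\qquad Kg_\perp=0.\tag{6}$$

We choose $h$ of minimal norm, which places it in the range of $K$. Both $g_\perp$ and $h$ have mean zero.

**Definition IV.2.** Set $\chi_\perp\triangleq\|g_\perp\|^2$ and $\chi_*\triangleq\|h\|^2$.

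**Remark IV.3.** We have $\chi_\perp=0$ exactly when $Q^1_1$ is an affine combination of the conditional laws $W_0(\cdot|y)$ of $Z$ given $Y=y$. In that case $\chi_*\ge\chi$, because $K^*$ is a contraction. If $g(Z)$ is a function of $Y$, then $\chi_\perp=0$ and $\chi_*=\chi$. If $Y$ and $Z$ are independent, then $\chi_\perp=\chi$.

The next lemma replaces Eve's likelihood ratio, which is hard to compute for a closed-loop rule, by an explicit product. Put $k(y,z)\triangleq h(y)+g_\perp(z)$.

**Lemma IV.4 (Likelihood Ratio Certificate).** Run a probing rule for $m$ slots on the post-change channel, without stopping, and call the resulting law $\mathsf P$. Suppose that the odds $b_t\triangleq\beta_t/(1-\beta_t)$ satisfy $b_t\|k\|_\infty\le1/2$. Define

$$R_t\triangleq\prod_{s\le t}\bigl(1-(1-X_s)\,b_s\,k(Y_s,Z_s)\bigr)^{-1}.$$

Then $\mathsf P'\triangleq R_m^{-1}\mathsf P$ is a probability law under which $Z^m$ is i.i.d. $Q^0_1$, and $R_t$ is the density of $\mathsf P$ with respect to $\mathsf P'$ on the first $t$ slots. For all $\gamma>0$ and $B\subset\mathcal Z^m$,

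$$\mathsf P(Z^m\in B)\le\gamma\,(Q^0_1)^{\otimes m}(B)+\mathsf P(R_m>\gamma).\tag{7}$$

*Proof.* The measure $\mathsf P'$ is a product of nonnegative one-step kernels. Given the past, the $t$-th kernel gives mass $\beta_tW(y,z|1,1)$ to $(1,y,z)$ and mass $(1-\beta_t-\beta_tk(y,z))W_0(y,z)$ to $(0,y,z)$. By (6), $\mathbb E[k(Y,Z)|Z=z]=g(z)$ under $W_0$. Summing the kernel over $(x,y)$ therefore gives

$$Q^0_1(z)\bigl[\beta_t(1+g(z))+1-\beta_t-\beta_tg(z)\bigr]=Q^0_1(z).$$

This proves the claims about $\mathsf P'$. Inequality (7) follows because $\mathsf P\le\gamma\mathsf P'$ on $\{R_m\le\gamma\}$. ∎

## V. Alice's Policy as Optimization

The average detection delay and the probability of false alarm are

$$\mathrm{ADD}\triangleq\mathbb E(\tau-\Gamma)^+,\qquad\mathrm{PFA}\triangleq\mathbb P(\tau<\Gamma).$$

Since $\tau=T+1$, we have

$$\mathbb ET-1/\rho\le\mathrm{ADD}\le\mathbb E(T-\Gamma)^++1.\tag{8}$$

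**Definition V.1.** For $\delta>0$, let $\mathrm{ADD}^\star_{\rm KL}(\alpha,\delta)$ be the infimum of $\mathrm{ADD}$ over policies with $\mathrm{PFA}\le\alpha$ and $\mathbb D(\mathbb P_{\mathbf Z}\|\mathbb P^0_{\mathbf Z})\le\delta$. For $\delta\in(0,1)$, let $\mathrm{ADD}^\star_{\rm TV}(\alpha,\delta)$ be the infimum over policies with $\mathrm{PFA}\le\alpha$ and $\mathrm{TV}(\mathbb P_{\mathbf Z},\mathbb P^0_{\mathbf Z})\le\delta$.

The total variation constraint holds exactly when the two error probabilities of each of Eve's tests sum to at least $1-\delta$.

## VI. Second-Order Converses

### A. Preliminaries

Let $n\triangleq\lceil L/d\rceil$. Replacing $T$ by $T\wedge n$ does not increase the delay and does not change the law of $Z^n$. It adds at most $\mathbb P(\Gamma>n)\le\alpha$ to the PFA. Throughout this section we therefore assume that $T\le n$, that $\mathrm{PFA}\le2\alpha$, and that the law of $Z^n$ satisfies the covertness constraint. We write $N\triangleq N_n=N_T$.

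The first lemma uses the change of measure from [1, Sec. VI], in a form that can be restricted to events.

**Lemma VI.1 (Information Bound).** We have $\mathbb E(L-dT-V_n)^+\le2e^d$.

*Proof.* Let $\mathbb P_\infty$ be the law under which $\Gamma$ has its prior but the channel stays in state $0$. The event $\{T+1<j\}$ depends only on slots before $j$. It therefore has the same probability under $\mathbb P(\cdot|\Gamma=j)$ and under $\mathbb P_\infty$. Averaging over $j$ gives $\mathrm{PFA}=\mathbb E_\infty e^{-d(T+1)}$.

On $\sigma(\Gamma,X^n,Y^n)$, the density of $\mathbb P$ with respect to $\mathbb P_\infty$ is $e^{V_n}$. Hence

$$\mathbb Ee^{L-dT-V_n}\le e^L\,\mathbb E_\infty e^{-dT}\le2e^d,$$

and the claim follows from $x^+\le e^x$. ∎

As in converses for covert communication [3], [7], Eve will use linear statistics. Call $f:\mathcal Z\to\mathbb R$ a *test function* if it has mean zero under $Q^0_1$, $\|f\|=1$ and $\langle f,g\rangle>0$. Its mean under $Q^1_1$ is $\langle f,g\rangle$. Thus

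$$S\triangleq\frac1{\sqrt n}\sum_{t\le n}f(Z_t)=\frac{\langle f,g\rangle N+M_n+O(\Gamma)}{\sqrt n},\tag{9}$$

where $M_t\triangleq\sum_{s\le t}\mathbb I\{s>\Gamma\}(f(Z_s)-X_s\langle f,g\rangle)$ is a $\mathcal G_t$-martingale with bounded increments.

We say that a statement holds *typically* if it fails with probability $O(n^{-2})$, uniformly over policies. By Azuma's inequality and a union bound, typically

$$\Gamma\le C\ln n\qquad\text{and}\qquad|M_t|\le C\sqrt{t\ln n}\quad\text{for all }t\le n.\tag{10}$$

### B. Relative Entropy

**Theorem VI.2 (Maximum Gain under Relative Entropy).** For every $\delta>0$,

$$\mathrm{ADD}^\star_{\rm KL}(\alpha,\delta)\ge\frac Ld-\frac D{d^{3/2}}\sqrt{\frac{2\delta L}\chi}-O(1).$$

*Proof.* Take $f=g/\sqrt\chi$ and $\lambda=\sqrt{2\delta}$. By (9), $\mathbb ES\ge\sqrt{\chi/n}\,\mathbb EN-Cn^{-1/2}$. Conditioning on $\Gamma$ and using $\mathbb E_{Q^0_1}e^{\lambda f/\sqrt n}\ge1$, we obtain

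$$\ln\mathbb E^0e^{\lambda S}\le\ln\mathbb Ee^{\lambda\|f\|_\infty\Gamma/\sqrt n}+n\ln\mathbb E_{Q^0_1}e^{\lambda f/\sqrt n}=\frac{\lambda^2}2+O(n^{-1/2}).$$

The Donsker–Varadhan inequality gives $\lambda\,\mathbb ES\le\delta+\lambda^2/2+O(n^{-1/2})$. Hence

$$\mathbb EN\le\sqrt{2\delta n/\chi}+O(1).$$

Since $\mathbb EJ_n=0$, Lemma VI.1 gives $d\,\mathbb ET+D\,\mathbb EN\ge L-2e^d$. The theorem follows from (8) and $n=L/d+O(1)$. ∎

### C. Total Variation

We separate the runs in which Alice probes heavily. Define

$$\kappa\triangleq\lceil n^{3/5}\rceil,\qquad A\triangleq\{N\ge\kappa\},\qquad\nu\triangleq n\wedge\inf\{t:N_t=\kappa\}.$$

Then $A\in\mathcal G_\nu$. Also define

$$\varepsilon\triangleq\delta-\mathbb P(A),\qquad w\triangleq\mathbb E[(\nu-\kappa)\mathbb I_A]\ge0,\qquad\Delta\triangleq\frac1d-\frac1{d+D}.$$

**Lemma VI.3 (Delay Decomposition).** We have

$$\mathbb ET\ge a_\delta L+\Delta L\varepsilon+\frac{Dw}{d+D}-\frac Dd\,\mathbb E[N\mathbb I_{A^c}]-C\sqrt\kappa.$$

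*Proof.* Optional stopping gives $\mathbb E[J_n\mathbb I_A]=\mathbb E[J_\nu\mathbb I_A]=-\mathbb E[J_n\mathbb I_{A^c}]$. This quantity has modulus at most $(\mathbb EJ_\nu^2)^{1/2}\le C\sqrt\kappa$. By Lemma VI.1, for $E\in\{A,A^c\}$,

$$\mathbb E[(dT+DN)\mathbb I_E]\ge L\,\mathbb P(E)-C\sqrt\kappa.$$

On $A$ we have $N\le\kappa+T-\nu$, so $dT+DN\le(d+D)T-D(\nu-\kappa)$. Divide the inequality for $A$ by $d+D$, divide the inequality for $A^c$ by $d$, and add. ∎

**Lemma VI.4 (Threshold Tests).** We have $\varepsilon\ge-Cn^{-2}$. For each test function, typically $S\le Cn^{1/10}$ on $A^c$, and for all real $u$,

$$\mathbb P(A^c,\,S>u)\le\bar\Phi(u)+\varepsilon+Cn^{-1/2}.\tag{11}$$

*Proof.* Let $u_n\triangleq\langle f,g\rangle n^{1/10}/2$. By (9) and (10), typically $S>u_n$ on $A$ and $S\le3u_n$ on $A^c$. Applying the same relations with $N=0$ gives $\mathbb P^0(S>u_n)=O(n^{-2})$.

Covertness requires $\mathbb P(S>u)\le\mathbb P^0(S>u)+\delta$. For $u\le u_n$, subtracting the contribution of $A$ yields

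$$\mathbb P(A^c,\,S>u)\le\mathbb P^0(S>u)+\varepsilon+O(n^{-2}).$$

The choice $u=u_n$ proves $\varepsilon\ge-Cn^{-2}$. By monotonicity, it also proves (11) for $u\ge u_n$.

For $u<u_n$, it suffices to show $\mathbb P^0(S>u)\le\bar\Phi(u)+Cn^{-1/2}$. Replace the pre-change outputs by fresh samples from $Q^0_1$. This changes $S$ by at most $C\Gamma/\sqrt n$ and produces an i.i.d. sum independent of $\Gamma$. The bound follows from the Berry–Esseen theorem, since $\bar\Phi$ is Lipschitz and $\mathbb E\Gamma<\infty$. ∎

The next lemma isolates the part of $S$ that Alice cannot steer. Let $\mathcal A\triangleq\sigma(\Gamma,X^n,Y^n)$, which contains $A$. Set

$$\mu\triangleq\mathbb E[S|\mathcal A],\qquad v_n\triangleq\mathrm{Var}(S|\mathcal A),\qquad v\triangleq1-\|Kf\|^2.$$

**Lemma VI.5 (Residual Noise).** Suppose $v>0$. Typically on $A^c$, we have $|v_n-v|\le Cn^{-2/5}$ and

$$\mathbb P(S>u|\mathcal A)\ge\bar\Phi\left(\frac{u-\mu}{\sqrt{v_n}}\right)-Cn^{-1/2}\quad\text{for all }u.\tag{12}$$

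If $Kf=0$, then typically on $A^c$ we also have $\mu\ge\langle f,g\rangle N/\sqrt n-n^{-1/10}$.

*Proof.* Alice's actions depend only on past inputs and past values of $Y$. Given $\mathcal A$, the $Z_t$ are therefore independent, and $Z_t$ has its conditional law under $W$ given $(Y_t,X_t,\theta_t)$.

An idle post-change slot contributes $\mathrm{Var}_{W_0}(f(Z)|Y=Y_t)$ to $nv_n$, and this contribution has mean $v$. The centered contributions of these slots form a martingale, whose final value is typically $O(\sqrt{n\ln n})$. On $A^c$ there are at most $\Gamma+\kappa$ other slots. This proves the bound on $v_n$, and the Berry–Esseen theorem gives (12).

If $Kf=0$, idle post-change slots contribute nothing to $\sqrt n\mu$. The contributions of successive post-change probes can be read from one bounded i.i.d. sequence with mean $\langle f,g\rangle$, drawn in advance. By Hoeffding's inequality, its first $\kappa$ centered partial sums are typically all $O(\sqrt{\kappa\ln n})=o(n^{2/5})$. The pre-change slots contribute $O(\Gamma)$. ∎

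**Theorem VI.6 (Maximum Gain under Total Variation).** Fix $\delta\in(0,1)$ and define $G$ by (3). If $\chi_\perp>0$, then

$$G\le(1+o(1))(1-\delta)c_\delta\sqrt{\frac{L}{\chi_\perp\ln L}}.$$

If $\chi_\perp=0$, then the upper bound in (5) holds.

*Proof.* **Step 1: Reduction.** Consider any sequence of feasible policies with $\alpha\to0^+$, truncated as above. By (8), we may assume $\mathbb ET\le a_\delta L$, since otherwise the desired lower bound on the delay already holds. As $N<\kappa$ on $A^c$, Lemmas VI.3 and VI.4 give

$$-Cn^{-2}\le\varepsilon\le Cn^{-2/5},\qquad\mathbb E[\nu\mathbb I_A]\le w+\kappa\le C\kappa.\tag{13}$$

In particular, $\mathbb P(A^c)\to1-\delta$. The same lemmas give

$$\mathrm{ADD}\ge a_\delta L+\Delta L\varepsilon^+-\frac Dd\,\mathbb E[N\mathbb I_{A^c}]-Cn^{3/10}.\tag{14}$$

It remains to bound $\mathbb E[N\mathbb I_{A^c}]$.

**Step 2: The case $\chi_\perp>0$.** Take $f=g_\perp/\sqrt{\chi_\perp}$. Then $Kf=0$, $v=1$ and $\langle f,g\rangle=\sqrt{\chi_\perp}$. Let $U\triangleq N\sqrt{\chi_\perp/n}$, so that $0\le U\le Cn^{1/10}$ on $A^c$. Define $s$, $s'$ and $u_0$ by

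$$\bar\Phi(s)=\frac{\ln n}{\sqrt n},\qquad s'=s+2n^{-1/10},\qquad u_0=\frac{c_\delta}s.$$

The relation $\bar\Phi(x)\sim\varphi(x)/x$ as $x\to\infty$ gives $s\sim\sqrt{\ln n}$ and

$$\bar\Phi(s'-u_0)\sim\frac{\bar\Phi(s)}{1-\delta},\qquad\varphi(s'-u_0)\sim\frac{s\,\bar\Phi(s)}{1-\delta}.\tag{15}$$

By Lemma VI.5, typically on $A^c$ we have $s-\mu\le s+n^{-1/10}-U$ and $v_n=1+O(n^{-2/5})$. Since $U\ge0$ and $sn^{-2/5}=o(n^{-1/10})$, these imply $(s-\mu)/\sqrt{v_n}\le(s'-U)^+$. Combining (11) and (12) at $u=s$ yields

$$\mathbb E\bigl[\bar\Phi((s'-U)^+)\,\mathbb I_{A^c}\bigr]\le(1+o(1))\bar\Phi(s)+\varepsilon.\tag{16}$$

For large $n$ and $0\le u\le Cn^{1/10}$, we have the tangent bound

$$\bar\Phi((s'-u)^+)\ge\bar\Phi(s'-u_0)+\varphi(s'-u_0)(u-u_0).$$

For $u\le s'$ this follows from convexity. For $u>s'$, the left side is $1/2$ and the right side is $o(1)$.

Insert the tangent bound into (16). By (15), $\mathbb P(A^c)\bar\Phi(s'-u_0)\sim\bar\Phi(s)$, so

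$$\varphi(s'-u_0)\,\mathbb E[(U-u_0)\mathbb I_{A^c}]\le o(\bar\Phi(s))+\varepsilon^+.$$

Using (15) again, we conclude that

$$\mathbb E[N\mathbb I_{A^c}]\le\bigl((1-\delta)c_\delta+o(1)\bigr)\sqrt{\frac n{\chi_\perp\ln n}}+\frac{Cn\,\varepsilon^+}{\ln n}.$$

In (14), the term $\Delta L\varepsilon^+$ absorbs the last term. Since $n\sim L/d$, the first claim follows.

**Step 3: The first upper bound in (5).** Let $f$ be any test function. Optional stopping, (10) and (13) give

$$|\mathbb E[M_n\mathbb I_{A^c}]|=|\mathbb E[M_\nu\mathbb I_A]|\le C\sqrt{\kappa\ln n}=o(\sqrt n).$$

By (9), it follows that

$$\frac{\langle f,g\rangle}{\sqrt n}\,\mathbb E[N\mathbb I_{A^c}]=\mathbb E[S\mathbb I_{A^c}]+o(1).\tag{17}$$

Fix a real $a$ and integrate (11) over $a\le u\le Cn^{1/10}$. By (13), the error terms contribute $O(n^{-3/10})$. Larger values of $S$ occur on $A^c$ with probability $O(n^{-2})$, and always $|S|\le C\sqrt n$. Hence

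$$\mathbb E[(S-a)^+\mathbb I_{A^c}]\le\int_a^\infty\bar\Phi(u)\,du+o(1)=\varphi(a)-a\bar\Phi(a)+o(1).\tag{18}$$

Take $a=\Phi^{-1}(\delta)$. The inequality $S\le a+(S-a)^+$ then gives $\mathbb E[S\mathbb I_{A^c}]\le I(\delta)+o(1)$. Applying (17) with $f=g/\sqrt\chi$, followed by (14), proves the bound.

**Step 4: The second upper bound in (5).** Suppose $\chi_\perp=0$. Then $h$ is a nonzero element of the range of $K$ with mean zero. We can therefore choose a test function for which $Kf$ is a positive multiple of $h$. With $r\triangleq\|Kf\|\in(0,1]$, we have

$$\langle f,g\rangle=\langle Kf,h\rangle=r\sqrt{\chi_*}.$$

Assume first that $r<1$, so that $v=1-r^2>0$. Let $\xi$ be an independent standard normal variable and fix $a$. By (11), (13) and Lemma VI.5, for each $u$,

$$\mathbb P\bigl(A^c,\ (\mu\wedge a)+\sqrt v\,\xi>u\bigr)\le\bar\Phi(u)+o(1).$$

The left side is also at most $\bar\Phi((u-a)/\sqrt v)$. For $\lambda>0$, we may thus multiply by $\lambda e^{\lambda u}$, integrate over $u$, and apply the reverse Fatou lemma. This gives

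$$e^{\lambda^2v/2}\,\mathbb E\bigl[e^{\lambda(\mu\wedge a)}\mathbb I_{A^c}\bigr]\le e^{\lambda^2/2}+o(1).$$

By Jensen's inequality with $\lambda=\sqrt{2c_\delta}/r$,

$$\mathbb E[\mu\wedge a\,|\,A^c]\le\frac{c_\delta}\lambda+\frac{\lambda r^2}2+o(1)=r\sqrt{2c_\delta}+o(1).$$

Conditional Jensen also gives

$$\mathbb E[S\mathbb I_{A^c}]=\mathbb E[\mu\mathbb I_{A^c}]\le\mathbb E[(\mu\wedge a)\mathbb I_{A^c}]+\mathbb E[(S-a)^+\mathbb I_{A^c}].$$

Apply (18) and let $a\to\infty$ after $n\to\infty$. We obtain $\mathbb E[S\mathbb I_{A^c}]\le(1-\delta)r\sqrt{2c_\delta}+o(1)$. Now (17) and (14) prove the bound.

If $r=1$, then $\chi_*=\langle f,g\rangle^2\le\chi$. The bound then follows from Step 3 and the inequality $I(\delta)\le(1-\delta)\sqrt{2c_\delta}$. That inequality is the same Jensen estimate, applied to $\xi$ on the event $\{\xi>\Phi^{-1}(\delta)\}$. ∎

## VII. Achievability Schemes and Their Second-Order Asymptotics

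### A. The Stopping Rule

All our policies stop by Shiryaev's rule [12]. For any probing rule, the posterior odds of $\{\Gamma\le t\}$ given $\mathcal H_t$ are

$$\Lambda_t=e^{dt}\sum_{j=1}^t\pi_j\prod_{s=j+1}^t\frac{P^{X_s}_1(Y_s)}{P^{X_s}_0(Y_s)},$$

because the probabilities of Alice's actions cancel. We set $T\triangleq\inf\{t\ge1:\Lambda_t\ge1/\alpha\}$. As in [13] and [1], we bound the delay by keeping one term of the sum.

**Lemma VII.1 (Delay Bound).** For every probing rule, this stopping rule gives $\mathrm{PFA}\le\alpha$ and

$$d\,\mathbb E(T-\Gamma)^++D\,\mathbb EN_T\le L+C.$$

The latter inequality also holds conditionally on $X_1$.

*Proof.* We have $\mathrm{PFA}\le\mathbb P(\Gamma>T)=\mathbb E[(1+\Lambda_T)^{-1}\mathbb I\{T<\infty\}]\le\alpha$.

For $t\ge\Gamma$, the term $j=\Gamma$ gives $\ln\Lambda_t\ge d(t-\Gamma)+V_t+\ln\rho$. Hence the process $d(t-\Gamma)^++V_t$ is at most $L-\ln\rho$ for all $t<T$. Its increments are bounded, so it is at most $L+C$ for $t\le T$.

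Take expectations at time $T\wedge t$, use $\mathbb EJ_{T\wedge t}=0$, and let $t\to\infty$ by monotone convergence. Since $\Gamma\ge1$, we have $J_1=0$, so the argument also applies given $X_1$. ∎

### B. Relative Entropy

**Theorem VII.2 (Second-Order Asymptotics under Relative Entropy).** For every $\delta>0$, the expansion (2) holds.

*Proof.* We use the constant-rate policy of [1] with the larger probability

$$\beta\triangleq\sqrt{\frac{2\delta d}{\chi L}}-\frac{C_1}L.$$

Then $\mathbb EN_T=\beta\,\mathbb E(T-\Gamma)^+$, and Lemma VII.1 gives

$$\mathbb E(T-\Gamma)^+\le\frac{L+C}{d+D\beta}=\frac Ld-\frac D{d^{3/2}}\sqrt{\frac{2\delta L}\chi}+O(1).$$

Insert the weaker bound $\mathbb E(T-\Gamma)^+\le(L+C)/d$ into Lemma IV.1. This yields

$$\mathbb D(\mathbb P_{\mathbf Z}\|\mathbb P^0_{\mathbf Z})\le\delta-\left(C_1\sqrt{2\delta\chi/d}-C+o(1)\right)L^{-1/2},$$

where $C$ does not depend on $C_1$. For a sufficiently large constant $C_1$, the policy is therefore feasible for all small $\alpha$. Together with (8) and Theorem VI.2, this proves (2). ∎

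### C. Total Variation

Let $t_0\triangleq\lceil L^{2/3}\rceil$ and $m\triangleq\lfloor L/d-3L^{2/3}\rfloor$. A *quiet rule* is a probing rule for $m$ slots whose probabilities are uniformly $O(m^{-1/2})$. With $\mathsf P$ as in Lemma IV.4, let $\bar N\triangleq\sum_{t\le m}\mathsf E\beta_t$ be its expected number of probes.

**Definition VII.3 (Two-Branch Policy).** Alice draws $X_1\sim\mathrm{Ber}(p)$. If $X_1=1$, she probes in every slot until she stops. If $X_1=0$, she runs a quiet rule in the window $t_0+1,\dots,t_0+m$, using only data from that window, and is idle elsewhere. Both branches stop by Shiryaev's rule.

Using $X_1$ as the coin keeps this policy within the class of [1].

**Lemma VII.4.** Fix $0<\gamma<1/(1-\delta)$, and suppose that $\omega\triangleq\mathsf P(R_m>\gamma)\to0$. Set $p=\delta-\omega-1/L$. For small $\alpha$, the two-branch policy satisfies $\mathrm{TV}(\mathbb P_{\mathbf Z},\mathbb P^0_{\mathbf Z})\le\delta$ and

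$$\mathrm{ADD}\le a_\delta L-\frac Dd(1-\delta)\bar N+O(1+L\omega).$$

*Proof.* On the branch $X_1=0$, couple the policy with the version that always completes the window. At any time $t$, $\ln\Lambda_t$ is at most $dt$ plus $\max_y\ell(y)$ times the number of probes sent. For large $L$, we have $d(t_0+m)\le L-dL^{2/3}$. Stopping before the window ends thus requires at least $dL^{2/3}/\max_y\ell(y)$ probes.

The number of probes is stochastically dominated by a binomial variable with mean $O(\sqrt L)$. By the Chernoff bound, the two versions differ with probability $O(L^{-2})$. We also have $\mathbb P(\Gamma>t_0)=O(L^{-2})$.

Given any value $\Gamma\le t_0$, the completed window has law $\mathsf P$. It is independent of the other outputs, which have their innocent law. Applying (7) to the sections of an event $B\subset\mathcal Z^{\mathbb N}$ gives

$$\mathbb P(\mathbf Z\in B\,|\,X_1=0)\le\gamma\,\mathbb P^0(\mathbf Z\in B)+\omega+O(L^{-2}).$$

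For small $\alpha$ we have $(1-p)\gamma\le1$, and hence

$$\mathbb P(\mathbf Z\in B)-\mathbb P^0(\mathbf Z\in B)\le p+\omega+O(L^{-2})\le\delta.$$

The coupling also gives $\mathbb E[N_T|X_1=0]\ge\bar N-O(1/L)$. On the branch $X_1=1$, we have $N_T=(T-\Gamma)^+$. Lemma VII.1 and (8) now yield

$$\mathrm{ADD}\le p\,\frac L{d+D}+(1-p)\frac{L-D\bar N}d+O(1),$$

which implies the claim. ∎

**Theorem VII.5 (Second-Order Asymptotics under Total Variation).** Fix $\delta\in(0,1)$ and define $G$ by (3). If $\chi_\perp>0$, then (4) holds. If $\chi_\perp=0$, then (5) holds. In particular, if $g(Z)$ is a function of $Y$ under $W_0$, then

$$\mathrm{ADD}^\star_{\rm TV}(\alpha,\delta)=a_\delta L-\frac{D\,I(\delta)}{d^{3/2}\sqrt\chi}\sqrt L+o(\sqrt L).$$

*Proof.* Theorem VI.6 gives the upper bounds on $G$. For the lower bounds, we construct quiet rules through their odds $b_t$, numbering the slots of the window from $1$ to $m$.

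**Step 1: The case $\chi_\perp>0$.** Fix $\eta\in(0,c_\delta/4)$ and let $\gamma\triangleq e^{c_\delta-\eta}$. Define

$$H_t\triangleq\sum_{s\le t}(1-X_s)b_sh(Y_s),\qquad F_t\triangleq\sum_{s\le t}(1-X_s)b_sg_\perp(Z_s).$$

Both are $\mathsf P$-martingales, and Alice observes $H_t$. She uses

$$b_t\triangleq b\,\mathbb I\{H_{t-1}\le\eta\},\qquad b\triangleq\frac{c_\delta-4\eta}{\sqrt{m\chi_\perp\ln m}}.$$

Thus she stops probing once $H_t$ exceeds $\eta$. By Kolmogorov's maximal inequality, this happens with probability at most $mb^2\chi_*/\eta^2=o(1)$. Therefore $\bar N=(1-o(1))mb$.

On every path, $H_m\le\eta+o(1)$. The inequality $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$ gives

$$\ln R_m\le H_m+F_m+Cmb^2\le F_m+2\eta$$

for large $m$. Hence $\omega\le\mathsf P(F_m>c_\delta-3\eta)$.

Put $\lambda\triangleq(c_\delta-3\eta)/(mb^2\chi_\perp)$, so that $\lambda b\to0$. Each increment of $\lambda F_t$ then has conditional exponential moment at most $\exp((1+o(1))\lambda^2b^2\chi_\perp/2)$. The Chernoff bound gives

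$$\omega\le\exp\left(-(1-o(1))\left(\frac{c_\delta-3\eta}{c_\delta-4\eta}\right)^2\frac{\ln m}2\right)\le m^{-1/2-\eta'}$$

for some $\eta'>0$. Thus $L\omega=o(\sqrt{L/\ln L})$. Since $m\sim L/d$, Lemma VII.4 gives

$$G\ge(1-o(1))(1-\delta)(c_\delta-4\eta)\sqrt{\frac L{\chi_\perp\ln L}}.$$

Letting $\eta\to0$ proves (4).

**Step 2: The rule for $\chi_\perp=0$.** Now $k(y,z)=h(y)$, so Alice can compute $R_t$ exactly. Fix $\delta'\in(0,\delta)$ and $0<\eta<\delta'\wedge(1-\delta')$. Constants below may depend on $\eta$. Let $\gamma\triangleq1/(1-\delta')$ and $q_t\triangleq(1-\delta')R_t$. Alice uses

$$b_t\triangleq\frac{I(q_{t-1})}{q_{t-1}\sqrt{\chi_*(m-t+1)}}\qquad\text{if }t\le(1-\eta)m\text{ and }q_{t-1}\in[\eta,1-\eta],$$

and $b_t\triangleq0$ otherwise. Once $b_t$ vanishes, $q_t$ is frozen and $b_t$ stays zero. Let $\zeta$ be the last slot with $b_t>0$. The event $\{t\le\zeta\}$ is determined by the first $t-1$ slots.

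Both $b_t$ and the increments

$$q_t-q_{t-1}=q_{t-1}(1-X_t)\frac{b_th(Y_t)}{1-b_th(Y_t)}\tag{19}$$

are $O(m^{-1/2})$. For large $m$, it follows that $q_t\in[\eta/2,1-\eta/2]$ throughout. Hence $R_m<\gamma$ and $\omega=0$.

**Step 3: Counting its probes.** By Lemma IV.4, $q_t$ is a $\mathsf P'$-martingale. Consider a slot $t\le\zeta$, and put $j\triangleq m-t+1\ge\eta m$. By (19), the conditional variance of $q_t$ under $\mathsf P'$ is

$$q_{t-1}^2b_t^2\chi_*\bigl(1+O(m^{-1/2})\bigr)=\frac{I(q_{t-1})^2}j+O(m^{-3/2}).$$

Taylor's theorem and $I''=-1/I$ give

$$\mathsf E'[I(q_t)\,|\,\text{past}]=\left(1-\frac1{2j}\right)I(q_{t-1})+O(m^{-3/2}).$$

Therefore the conditional expected decrease of $\sqrt{m-t}\,I(q_t)$ in slot $t$ is

$$\frac{I(q_{t-1})}{\sqrt j}+O(1/m)=\sqrt{\chi_*}\,q_{t-1}\beta_t+O(1/m).$$

Sum over $t\le\zeta$ and use $\mathsf E'[q_{t-1}\beta_t]=(1-\delta')\mathsf E\beta_t$. Since $I(q_0)=I(\delta')$, we obtain

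$$\sqrt{\chi_*}\,(1-\delta')\bar N=\sqrt m\,I(\delta')-\mathsf E'\bigl[\sqrt{m-\zeta}\,I(q_\zeta)\bigr]+O(1).$$

At time $\zeta$, either $q_\zeta\notin[\eta,1-\eta]$ or $m-\zeta\le\eta m+1$. The last expectation is thus at most $(I(\eta)+\sqrt\eta)\sqrt m+1$. Lemma VII.4 gives

$$\liminf_{\alpha\to0^+}\frac G{\sqrt L}\ge\frac{1-\delta}{1-\delta'}\cdot\frac{I(\delta')-I(\eta)-\sqrt\eta}{\sqrt{\chi_*}}.$$

Letting $\eta\to0$ and then $\delta'\to\delta$ proves (5). The final assertion follows from Remark IV.3. ∎

**Remark VII.6.** The expansions (1) and (2) depend only on the marginal channels. Under total variation, two channels with the same marginals can have second-order gains of different orders. Alice's idle observations carry no information about the change, yet they can reduce her delay by telling her what Eve has seen.

## VIII. Numerical Example

We evaluate the coefficients for the example of [1], in which $\rho=1/20$, $D\approx0.8318$, $\chi=16/21$ and $Q^0_1=\mathrm{Ber}(0.3)$. The budget used there is $1/24$, which guarantees $\mathrm{TV}\le1/\sqrt{48}$ by Pinsker's inequality.

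We complete the example with $P^0_0=P^0_1=\mathrm{Ber}(0.3)$ and consider two couplings $W_0$. The table lists the first two terms of each expansion, with rounded coefficients. Every row guarantees that Eve's error probabilities sum to at least $1-1/\sqrt{48}$.

| Constraint | Coupling $W_0$ | Optimal delay |
|---|---|---|
| $\mathrm{ECB}\le1/24$ [1] | any | $19.50\,L-16.74\sqrt L$ |
| $\mathbb D\le1/24$ | any | $19.50\,L-23.68\sqrt L$ |
| $\mathrm{TV}\le1/\sqrt{48}$ | $Y,Z$ independent | $16.85\,L-10.94\sqrt{L/\ln L}$ |
| $\mathrm{TV}\le1/\sqrt{48}$ | $Y=Z$ | $16.85\,L-18.64\sqrt L$ |

The smaller first-order term in the last two rows comes from accepting nearly certain detection on a fraction of the runs. A relative entropy constraint excludes this behavior, and (2) is then the optimal delay.
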